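# Independent Vector Analysis (IVA-G) with Too Many Datasets: A Sharp Threshold at $(T\log T)^{2/3}$

Claude

*Autonomous unpublished manuscript*

***Abstract*—Gaussian independent vector analysis (IVA-G) is a maximum-likelihood method for jointly separating $K$ datasets of $T$ samples each. To save computation, recent methods run it on a subset and regress the other datasets on the result. We ask whether IVA-G on all datasets would be preferable if it could be afforded. For source covariances that are diagonal plus low rank, we prove that it need not be. The global minimizer of the IVA-G cost is consistent when $K^{3/2}/(T\log K)$ is below a constant $\tau_c$, and inconsistent above it. Beyond a second constant, its demixing matrices are no better than random rotations. This occurs with $K/T\to0$, in a correctly specified and identifiable model. We express both constants through ground-state energies of a spin glass. In contrast, regression on a subset of size below the threshold is consistent however many datasets there are.**

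***Index Terms*—Joint Blind Source Separation, Independent Vector Analysis, Maximum Likelihood, Phase Transition.**

## I. Introduction

Joint blind source separation (JBSS) recovers $N$ sources in each of $K$ datasets by using the dependence between corresponding sources. These are grouped into $N$ source component vectors (SCVs). IVA-G models every SCV as Gaussian with an unrestricted covariance matrix and maximizes the likelihood [2]. For fixed $K$, there is a developed theory of identifiability, consistency and performance bounds for Gaussian IVA [2]–[4]. The cost is also known to be bounded below whenever $NK<T$ [5].

IVA-G is expensive for large $K$. The regIVA-G method [6] and its coreset version [1] therefore decompose only a subset, and treat the remaining datasets by regression. In the simulations of [1], the subset methods separated SCVs of low effective rank better than IVA-G itself, which was attributed to overparameterization. A loss of performance with growing $K$ is also reported in [7]. To our knowledge, no analysis says whether this can be a defect of the IVA-G cost itself, or at what $K$ it would appear.

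A parameter count suggests that $K\ll T$ is enough, since about $NK^2/2$ covariances are fitted to $NKT$ observations. We show that the breakdown comes much earlier. When each SCV is driven by a few common factors, mixing the sources raises the population cost by only $O(\log K)$. Meanwhile, rotating each dataset to fit chance correlations lowers the sample cost by an amount of order $K^{3/2}/T$. Our contributions are as follows:

- We determine the threshold for consistency of IVA-G, including its constant. It lies at $K\sim(\tfrac23\tau_cT\log T)^{2/3}$.
- We show that once $K$ is larger by a constant factor, the joint inter-symbol-interference (jISI) tends to its worst possible value.
- We bound $\tau_c$ independently of $N$ and of the noise level. For two sources with generic loadings, jISI jumps directly from 0 to 1.
- We prove that regIVA-G on a subset below the threshold is consistent for every $K$.

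Inconsistency of maximum likelihood with many nuisance parameters goes back to Neyman and Scott [9]. Our proofs borrow three ideas from the study of spin glasses: superadditivity [10], Lindeberg replacement [11], and control of near-optimal points by perturbing the noise [12].

Sections II and III give the model and background. Section IV states the main theorem, Section V analyzes the cost, and Section VI completes the proof. Section VII treats the constants and the subset method, and Section VIII concludes.

## II. JBSS Problem Formulation

For $k=1,\dots,K$ and $t=1,\dots,T$, we observe

$$\mathbf x^{[k]}(t)=\mathbf A^{[k]}\mathbf s^{[k]}(t),\qquad s_n^{[k]}(t)=\boldsymbol\ell_n^{[k]\top}\mathbf f_n(t)+\nu_n^{[k]}(t),\tag{1}$$

with invertible $\mathbf A^{[k]}\in\mathbb R^{N\times N}$ and $N\ge2$. The factors $\mathbf f_n(t)\in\mathbb R^{r_n}$ and the private components $\nu_n^{[k]}(t)$ are independent standard Gaussians. Up to source scaling, (1) says that each SCV covariance $\mathbf C_n$ is diagonal plus rank $r_n$.

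Put $R=\sum_nr_n$. Let $\mathbf\Lambda_k\in\mathbb R^{N\times R}$ be block diagonal with blocks $\boldsymbol\ell_1^{[k]\top},\dots,\boldsymbol\ell_N^{[k]\top}$. We make three assumptions.

- **(A1)** The $\mathbf\Lambda_k$ are i.i.d. copies of a random matrix $\mathbf\Lambda$, independent of the Gaussian variables. The norms $\|\boldsymbol\ell_n\|$ are bounded above and away from zero, and $\mathbf M=\mathbb E\,\mathbf\Lambda^\top\mathbf\Lambda\succ0$.
- **(A2)** With probability tending to one as $K\to\infty$, the model is identifiable given the loadings. That is, only the true demixing matrices yield independent SCVs, up to scaling and a common permutation.
- **(A3)** $K,T\to\infty$ with $\limsup NK/T<1$, while $N$ and the law of $\mathbf\Lambda$ stay fixed.

When the $\mathbf C_n$ have no zero entries, identifiability fails only if $\mathbf C_m=\mathbf D\mathbf C_n\mathbf D$ for some $m\ne n$ and some diagonal $\mathbf D$ [3]. The assumptions thus cover the default block model of [1, Sec. VII.A], with distinct $\mathbf C_n$ and group labels drawn in fixed proportions. The case $r_n=1$ contains the Gaussian shared-source model of [8].

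Positive constants $c,C$ do not depend on $K$ or $T$, and "w.h.p." means with probability tending to one. The norm $\|\cdot\|$ is Euclidean or spectral.

| Symbol | Meaning |
|---|---|
| $\delta$ | $\sqrt{K/T}$ |
| $\kappa$ | $K^{3/2}/T=\delta^2\sqrt K$ |
| $\mathbb O$ | group of $N\times N$ orthogonal matrices |
| $\mathbf G^{[k]}$, $\mathbf g_n^{[k]\top}$ | mixing-demixing matrix $\mathbf W^{[k]}\mathbf A^{[k]}$ and its $n$th row |
| $\mathbf O^{[k]}$, $\mathbf o_n^{[k]\top}$ | the same, when the matrix is orthogonal |

Table 1. Main notation.

## III. IVA-G and regIVA-G: Background

### A. IVA-G and jISI

Let $\mathbf Y_n\in\mathbb R^{K\times T}$ be the $n$th SCV estimated by demixing matrices $\mathbf W^{[k]}$. Up to a constant, the IVA-G cost is

$$\mathcal J=\frac12\sum_n\log\det(\mathbf Y_n\mathbf Y_n^\top)-\sum_k\log|\det\mathbf W^{[k]}|.\tag{2}$$

Centering the data would only replace $T$ by $T-1$, and prewhitening only reparameterizes (2).

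The cost ignores row scaling. We therefore view it as a function of a *configuration* $\mathbf G=(\mathbf G^{[1]},\dots,\mathbf G^{[K]})$ of invertible matrices with unit rows, and set

$$d(\mathbf G,\mathbf G')^2=\frac1K\sum_k\|\mathbf G^{[k]}-\mathbf G'^{[k]}\|_F^2 .$$

For $NK\le T$, the first sum in (2) is almost surely bounded below, so a global minimizer $\hat{\mathbf G}$ exists. A configuration is *separating* if all $\mathbf G^{[k]}$ equal one permutation matrix up to row signs. The true configuration is written $\mathbf I$.

With $\bar g_{nm}=K^{-1}\sum_k|g^{[k]}_{nm}|$, the performance measure of [1], [2] is

$$\mathrm{jISI}=\frac1{2N(N-1)}\Big[\sum_n\Big(\frac{\sum_m\bar g_{nm}}{\max_m\bar g_{nm}}-1\Big)+\sum_m\Big(\frac{\sum_n\bar g_{nm}}{\max_n\bar g_{nm}}-1\Big)\Big]\in[0,1].$$

It tends to 0 exactly when the distance to the separating configurations does. Indeed, the entries of $\bar g$ are at most 1 and its row sums are at least 1. A small jISI therefore forces one entry near 1 in each row, in distinct columns. The converse is immediate.

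### B. regIVA-G

The analytic method regIVA-G-A [1], [6] first minimizes (2) over $K_b$ datasets. For each remaining dataset, let $\hat{\mathbf c}_m^{[k]}$ hold the sample correlations of its whitened signals with the $m$th estimated source of subset member $k$. Put $\hat{\mathbf R}_m=\sum_k\hat{\mathbf c}_m^{[k]}\hat{\mathbf c}_m^{[k]\top}$. The $n$th demixing vector is the top eigenvector of $\hat{\mathbf R}_n-\sum_{m\ne n}\hat{\mathbf R}_m$.

### C. Gaussian tools

We use the following standard facts [13], [14].

- *Singular values.* For an $a\times b$ standard Gaussian matrix $\mathbf X$, the eigenvalues of $(\mathbf X\mathbf X^\top)^{1/2}$ lie within $\sqrt b\pm(\sqrt a+u)$ with probability at least $1-2e^{-u^2/2}$.
- *Concentration.* An $L$-Lipschitz function of a standard Gaussian vector is sub-Gaussian about its mean with parameter $L$.
- *Dudley.* Suppose a process is indexed by a subset of the unit ball of an $m$-dimensional normed space, with sub-Gaussian increments of parameter $L\|z-z'\|$. Its oscillation is at most $CL\sqrt m$ with probability at least $1-2e^{-m}$.
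- *Sudakov–Fernique.* Of two centered Gaussian processes, one with everywhere larger increment variances has the larger expected maximum.
- *Sudakov.* If $m$ jointly Gaussian centered variables have pairwise $L^2$ distances at least $a$, their expected maximum is at least $ca\sqrt{\log m}$.

## IV. IVA-G Consistency Threshold

The threshold balances the number of factor directions that the estimated SCVs use against the amount of noise that they can fit.

### A. Factor dimension of a solution

Let $\mathcal U=(U_1,\dots,U_N)$ be a tuple of subspaces of $\mathbb R^R$, with $D(\mathcal U)=\sum_n\dim U_n$. For a single matrix with rows $\mathbf g_n^\top$, define the *defect*

$$q_{\mathcal U}(\mathbf\Lambda,\mathbf G)=\sum_n\operatorname{dist}(\mathbf\Lambda^\top\mathbf g_n,U_n)^2 .$$

For a configuration, $\bar q_{\mathcal U}(\mathbf G)$ denotes the average defect over the datasets. Let $\Sigma_{\mathcal U}(\mathbf\Lambda)\subseteq\mathbb O$ be the set of orthogonal matrices with zero defect, and let $\mathcal S_{\mathcal U}=\prod_k\Sigma_{\mathcal U}(\mathbf\Lambda_k)$. We call $\mathcal U$ *admissible* if $\Sigma_{\mathcal U}(\mathbf\Lambda)$ is almost surely nonempty. The *coordinate tuples*, which list the $N$ blocks of $\mathbb R^R$ in some order, are admissible.

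For $\mathbf O\in\mathbb O$ we have $\mathbf\Lambda^\top=\sum_m(\mathbf\Lambda^\top\mathbf o_m)\mathbf o_m^\top$. Hence an admissible tuple spans $\mathbb R^R$, and $D(\mathcal U)\ge R$.

Suppose that $\mathbb R^R=\bigoplus_nU_n$, with oblique projections $\mathbf\Theta_n$ onto the summands. Multiplying the same identity by $\mathbf\Lambda^{+\top}\mathbf\Theta_n$, where $\mathbf\Lambda^+$ is the pseudoinverse, gives

$$\|\mathbf o_n\mathbf o_n^\top-\mathbf\Lambda^{+\top}\mathbf\Theta_n\mathbf\Lambda^\top\|\le C(1+\|\mathbf\Theta_n\|)\sqrt{q_{\mathcal U}(\mathbf\Lambda,\mathbf O)}.\tag{3}$$

In particular, an admissible tuple with $D(\mathcal U)=R$ determines $\mathbf O$ up to row signs.

### B. Ground-state energy

For $\mathbf O\in\mathbb O^K$, let $\mathbf z_n\in\mathbb R^{N^2K}$ stack the vectors $\mathbf o_n^{[k]}\otimes\mathbf o_n^{[k]}$. With a standard Gaussian square matrix $\mathbf Z$, put

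$$\mathcal X(\mathbf O)=K^{-1/2}\sum_n\mathbf z_n^\top\mathbf Z\mathbf z_n .$$

This process has covariance $K\|\mathbf\Phi\|_F^2$, where the doubly stochastic *overlap* $\mathbf\Phi=\mathbf\Phi(\mathbf O,\mathbf O')$ has entries

$$\Phi_{nm}=\frac1K\sum_k\big(\mathbf o_n^{[k]\top}\mathbf o_m'^{[k]}\big)^2 .$$

For admissible $\mathcal U$, define

$$\mathcal E(\mathcal U)=\lim_{K\to\infty}\frac1K\,\mathbb E\max_{\mathcal S_{\mathcal U}}\mathcal X .\tag{4}$$

The limit exists by the argument of [10]. If the datasets are split into two groups, convexity gives $K\|\mathbf\Phi\|_F^2\le K_1\|\mathbf\Phi_1\|_F^2+K_2\|\mathbf\Phi_2\|_F^2$, with equality when $\mathbf O=\mathbf O'$. The expected maximum is therefore superadditive, by Sudakov–Fernique. It is $O(K)$ because $\mathbb E\|\mathbf Z\|=O(\sqrt K)$.

For $R\le D\le NR$, let $\mathcal E_D$ be the supremum of $\mathcal E(\mathcal U)$ over admissible tuples with $D(\mathcal U)\le D$. Then $\mathcal E_R=0$ by (3), and $\mathcal E_{NR}$ is the energy of the unconstrained set $\mathbb O^K$.

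To see that $\mathcal E_{NR}>0$, rotate only the first two sources, by angles $\alpha_k\in\frac\pi4\mathbb Z$. Then $\|\mathbf\Phi\|_F^2=N-1+\omega^2$, where $\omega=K^{-1}\sum_k\cos2(\alpha_k-\alpha_k')$. The points $(\cos2\alpha_k,\sin2\alpha_k)$ are the corners of a square, so $\omega$ is the overlap of $2K$ binary spins. Up to a common Gaussian term, $\mathcal X$ is then the Sherrington–Kirkpatrick Hamiltonian. Its ground-state constant is positive, with numerical value $P_*\approx0.763$ [15]. Thus

$$\mathcal E_{R+r_1+r_2}\ge2P_*.\tag{5}$$

We can now define

$$\tau_c=\min_{D:\ \mathcal E_D>0}\frac{D-R}{\mathcal E_D},\qquad \tau_*=\max_{D:\ \mathcal E_D<\mathcal E_{NR}}\frac{NR-D}{\mathcal E_{NR}-\mathcal E_D}.\tag{6}$$

These satisfy $0<\tau_c\le(NR-R)/\mathcal E_{NR}\le\tau_*<\infty$.

**Theorem 1 (IVA-G consistency threshold).** Assume (A1)–(A3), and let $K^{3/2}/(T\log K)\to\tau\in[0,\infty]$. Let $\hat{\mathbf G}$ be any global minimizer of (2).

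1. If $\tau<\tau_c$, then $\mathrm{jISI}(\hat{\mathbf G})\to0$ in probability.
2. If $\tau>\tau_c$, then $\mathrm{jISI}(\hat{\mathbf G})\ge c$ w.h.p.
3. If $\tau>\tau_*$, then $\mathrm{jISI}(\hat{\mathbf G})\to1$ in probability. Moreover, the empirical distribution of the $\hat{\mathbf G}^{[k]}$, modulo row signs, converges in probability to the Haar distribution on $\mathbb O$.

In words: *past a constant multiple of $(T\log T)^{2/3}$ datasets, solving IVA-G exactly separates no better than rotating each dataset at random.*

## V. The IVA-G Cost with Many Datasets

Let $\mathbf F\in\mathbb R^{R\times T}$ hold the factors, and let $\mathbf L\in\mathbb R^{NK\times R}$ stack the $\mathbf\Lambda_k$. Rotate the sample space so that $\mathbf F=[\mathbf F_0,\mathbf 0]$ with $\mathbf F_0$ square. This leaves (2) unchanged, and the stacked sources become

$$\mathbf S=[\mathbf L\mathbf F_0+\mathbf E_0,\ \mathbf E].$$

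Here $\mathbf E_0$ and $\mathbf E$ are standard Gaussian and independent of $(\mathbf L,\mathbf F_0)$. The matrix $\mathbf E$ has $\bar T=T-R$ columns.

Take an independent copy $\mathbf E'$ of $\mathbf E$, and put

$$\mathbf E_\theta=\mathbf E\cos\theta+\mathbf E'\sin\theta,\qquad\mathbf\Delta_\theta=\mathbf E_\theta\mathbf E_\theta^\top/\bar T-\mathbf I .$$

Let $\mathbf P_n\in\mathbb R^{K\times NK}$ be block diagonal with blocks $\mathbf g_n^{[k]\top}$. Its rows are orthonormal, and $\mathbf Y_n=\mathbf P_n\mathbf S$. With $h(x)=\log(1+x)-x$, the *noise term* is

$$\mathcal H_\theta(\mathbf G)=\frac12\sum_n\operatorname{tr}h(\mathbf P_n\mathbf\Delta_\theta\mathbf P_n^\top).$$

We omit $\theta$ when it is zero. The noise term is unchanged by row signs and by a common row permutation.

### A. Regularity of the noise term

Let $\mathbf\Gamma=[\mathbf E;\mathbf E'][\mathbf E;\mathbf E']^\top/\bar T-\mathbf I$, where the two matrices are stacked vertically. Define the event

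$$\mathcal G=\{\|\mathbf\Gamma\|\le C_0\delta,\ \ \mathbf I+\mathbf\Delta_\theta\succeq c_0\mathbf I\text{ for all }\theta\}.$$

For suitable constants it holds w.h.p., by (A3) and the singular value bound applied on a fixed fine grid of angles.

**Lemma 1.** W.h.p., for all $\mathbf G,\mathbf G'$ and $\theta$:

- (a) $|\mathcal H(\mathbf G)-\mathcal H(\mathbf G')|\le C\kappa\,d(\mathbf G,\mathbf G')$;
- (b) $|\partial_\theta^2\mathcal H_\theta(\mathbf G)|\le C\kappa$;
- (c) $\big|\mathcal H(\mathbf G)+\frac14\sum_n\|\mathbf P_n\mathbf\Delta\mathbf P_n^\top\|_F^2-\mu\big|\le C\delta\kappa$, for a deterministic $\mu$.

In addition:

- (d) Given $\mathcal G$, each $\mathcal H(\mathbf G)$ and each $\min_{\mathbb O^K}\mathcal H_\theta$ is sub-Gaussian about its mean with parameter $C\delta^2$. These means do not depend on $\mathbf G$ and $\theta$, respectively.

*Proof:* We first give a general bound. The event $\mathcal G$ confines $\mathbf\Gamma$ to a convex set. Let $\psi_z(\mathbf\Gamma)$ be indexed by a bounded subset of a normed space of dimension $O(K)$. Suppose that on this convex set

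$$\|\nabla\psi_z\|_F\le L,\qquad\|\nabla\psi_z-\nabla\psi_{z'}\|_F\le L\|z-z'\|.$$

On $\mathcal G$, the map $(\mathbf E,\mathbf E')\mapsto\mathbf\Gamma$ is $C/\sqrt T$-Lipschitz in the Frobenius norm. Extend $\psi_z$ and $\psi_z-\psi_{z'}$ from $\mathcal G$ to Lipschitz functions of $(\mathbf E,\mathbf E')$. By concentration, given $\mathcal G$ they are sub-Gaussian about their means, with parameters $CL/\sqrt T$ and $CL\|z-z'\|/\sqrt T$. Dudley's bound yields

$$\sup_z|\psi_z-\mathbb E[\psi_z\mid\mathcal G]|\le CL\delta\quad\text{w.h.p.}\tag{7}$$

Now fix $n$, write $\mathbf g=(\mathbf g_n^{[k]})_k$, and measure changes of $\mathbf g$ by the largest change of a block. With $\tilde{\mathbf P}=[\mathbf P_n\cos\theta,\mathbf P_n\sin\theta]$, let $\mathbf B=\tilde{\mathbf P}\mathbf\Gamma\tilde{\mathbf P}^\top=\mathbf P_n\mathbf\Delta_\theta\mathbf P_n^\top$. The functions $\varphi=\operatorname{tr}h(\mathbf B)$ and $\tilde\varphi=\varphi+\frac12\|\mathbf B\|_F^2$ have the gradients

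$$-\tilde{\mathbf P}^\top\mathbf B(\mathbf I+\mathbf B)^{-1}\tilde{\mathbf P}\qquad\text{and}\qquad\tilde{\mathbf P}^\top\mathbf B^2(\mathbf I+\mathbf B)^{-1}\tilde{\mathbf P}$$

with respect to $\mathbf\Gamma$. Differentiate these up to three times, in $\theta$ or along geodesics in $\mathbf g$. The result is a bounded number of products, each of rank at most $K$. Each product retains at least one factor $\mathbf\Gamma$ in the first case and two in the second, and its other factors are bounded. Hence (7) applies to $\varphi$ and $\partial^2_\theta\varphi$ with $L=C\delta\sqrt K$, and to $\tilde\varphi$ with $L=C\delta^2\sqrt K$.

Next consider the derivative of $\varphi$ with respect to $\mathbf g$ in a direction $\mathbf v$ of Euclidean norm at most 1, indexed by $(\mathbf g,\mathbf v)$. Every product now contains a factor that is linear in $\mathbf v$ and has Frobenius norm $\|\mathbf v\|$. So (7) applies with $L=C\delta$.

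Both $\mathcal G$ and the law of $(\mathbf E,\mathbf E')$ are invariant under shifts of $\theta$ and under rotations within each dataset. The conditional means of $\varphi$ and $\tilde\varphi$ are therefore constant in $(\mathbf g,\theta)$. It follows that $\partial_\theta^2\varphi$ and the tangential derivatives of $\varphi$ have mean zero.

This proves (b) and (c). It also bounds the Euclidean norm of the tangential gradient by $C\delta^2=C\kappa/\sqrt K$, which gives (a). Part (d) follows from the gradient bound for $\varphi$, since taking a minimum preserves Lipschitz constants. ∎

### B. Decomposition of the cost

Define the *signal term* $\mathcal V$ and the *penalty* $p$ by

$$\mathbf Q_n(\mathbf G)=\frac1K\sum_k\mathbf\Lambda_k^\top\mathbf g_n^{[k]}\mathbf g_n^{[k]\top}\mathbf\Lambda_k,\qquad \mathcal V=\frac12\sum_n\log\det(\mathbf I+K\mathbf Q_n),\qquad p=-\sum_k\log|\det\mathbf G^{[k]}|.$$

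Note that $0\le\mathcal V\le C\log K$.

Consider a single matrix with unit rows, singular values $\sigma_i$ and orthogonal polar factor $\mathbf O$. Since $\sum_i(\sigma_i^2-1)=0$,

$$-2\log|\det\mathbf G|=\sum_i(\sigma_i^2-1-2\log\sigma_i)\ge\sum_i(\sigma_i-1)^2=\|\mathbf G-\mathbf O\|_F^2.\tag{8}$$

**Lemma 2.** Let $\mathbf O$ be the configuration of polar factors of $\mathbf G$. Uniformly in $\mathbf G$, and up to a term that does not depend on $\mathbf G$,

$$\mathcal J(\mathbf G)=\mathcal V(\mathbf G)+\mathcal H(\mathbf O)+p(\mathbf G)+O_P(\delta)\big(1+\sqrt{p(\mathbf G)}\big).$$

*Proof:* Put $\mathbf N_n=\mathbf I+\mathbf P_n\mathbf\Delta\mathbf P_n^\top$. The determinant lemma gives

$$\log\det(\mathbf Y_n\mathbf Y_n^\top/\bar T)=\log\det\mathbf N_n+\log\det(\mathbf I+\mathbf B_n^\top\mathbf B_n),$$

$$\mathbf B_n=\mathbf N_n^{-1/2}\,\mathbf P_n(\mathbf L+\mathbf E_0\mathbf F_0^{-1})\,\mathbf F_0/\sqrt{\bar T}.$$

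The logarithms of the singular values of $\mathbf N_n$ and of $\mathbf F_0/\sqrt{\bar T}$ are $O_P(\delta)$, and so is $\|\mathbf E_0\mathbf F_0^{-1}\|$. The function $\log(1+\sigma^2)$ is Lipschitz both in $\sigma$ and in $\log\sigma$, and $\mathbf B_n$ has only $R$ singular values. We may therefore replace $\mathbf B_n$ by $\mathbf P_n\mathbf L$ at a cost of $O_P(\delta)$. This produces $\mathcal V(\mathbf G)$.

Writing $\mathbf\Delta^{[k,l]}$ for the $N\times N$ blocks of $\mathbf\Delta$, the remaining part is

$$\sum_n\log\det\mathbf N_n=2\mathcal H(\mathbf G)+\operatorname{tr}\mathbf\Delta+\sum_k\operatorname{tr}\big[(\mathbf G^{[k]\top}\mathbf G^{[k]}-\mathbf I)\mathbf\Delta^{[k,k]}\big].$$

Since $\sum_k\|\mathbf\Delta^{[k,k]}\|_F^2=O_P(\delta^2)$, the last sum is $O_P(\delta)\sqrt p$ by (8). Finally, (8) and Lemma 1(a) give $|\mathcal H(\mathbf G)-\mathcal H(\mathbf O)|\le C\delta^2\sqrt p$. ∎

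### C. Minimum of the noise term

**Lemma 3.** If $\delta\to0$ and $\mathcal U$ is admissible, then

$$\min_{\mathcal S_{\mathcal U}}\mathcal H=\mathcal H(\mathbf I)-\frac\kappa2\big(\mathcal E(\mathcal U)+o_P(1)\big).$$

*Proof:* The proof has three steps.

*1) Discretization.* Fix a finite $\epsilon$-net of $\mathbb O$ containing the identity. Replace each $\Sigma_{\mathcal U}(\mathbf\Lambda_k)$ by the net points within $\epsilon$ of it. This changes $\min\mathcal H/\kappa$ by $O(\epsilon)$, by Lemma 1(a). It changes the expected maximum of $\mathcal X/K$ by $O(\epsilon)$, because $\mathcal X$ is $C\sqrt K\|\mathbf Z\|$-Lipschitz in $d$.

Only finitely many single-dataset sets can now occur. Given the loadings, the expected maximum of $\mathcal X/K$ depends only on their frequencies. It changes by $O(\sqrt a)$ when a fraction $a$ of the sets is changed. By the law of large numbers, it equals $\mathcal E(\mathcal U)+O(\epsilon)+o_P(1)$. We condition on the loadings, and work with the $e^{O(K)}$ net configurations.

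*2) Coupling with independent blocks.* Let $\mathbf E^{[l]}$ be the rows of $\mathbf E$ belonging to dataset $l$, and let $\mathbf E^{<l}$ stack the earlier rows. Put

$$\mathbf C_{<l}=\mathbf E^{<l}\mathbf E^{<l\top}/\bar T,\qquad\mathbf\Xi_l=(\bar T\mathbf C_{<l})^{-1/2}\mathbf E^{<l}\mathbf E^{[l]\top}.$$

Given $\mathbf E^{<l}$, the matrix $\mathbf\Xi_l$ is standard Gaussian. Its blocks $\mathbf\Xi^{[k,l]}$, over all $k<l$, are thus independent standard Gaussian matrices. For fixed unit vectors $\mathbf g^{[k]}$,

$$\sum_{k<l}\Big[\bar T\big(\mathbf g^{[k]\top}\mathbf\Delta^{[k,l]}\mathbf g^{[l]}\big)^2-\big(\mathbf g^{[k]\top}\mathbf\Xi^{[k,l]}\mathbf g^{[l]}\big)^2\Big]=\sum_l\boldsymbol\xi_l^\top\mathbf D_l\boldsymbol\xi_l.\tag{9}$$

Here $\boldsymbol\xi_l=\mathbf\Xi_l\mathbf g^{[l]}$ and $\mathbf D_l=\mathbf C_{<l}^{1/2}\mathbf P^\top\mathbf P\mathbf C_{<l}^{1/2}-\mathbf P^\top\mathbf P$, where $\mathbf P$ has diagonal blocks $\mathbf g^{[k]\top}$, $k<l$. Uniformly in $\mathbf g$,

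$$\sum_l|\operatorname{tr}\mathbf D_l|\le K\sum_k\|\mathbf\Delta^{[k,k]}\|=O_P(\delta K^{3/2}).$$

Set $\mathbf D_l=\mathbf 0$ whenever $\|\mathbf C_{<l}-\mathbf I\|>C_0\delta$, which never happens on $\mathcal G$. Then $\mathbf D_l$ is determined by $\mathbf E^{<l}$, and $\|\mathbf D_l\|\le C\delta$. Successive conditioning gives

$$\mathbb E\exp\Big(\lambda\sum_l(\boldsymbol\xi_l^\top\mathbf D_l\boldsymbol\xi_l-\operatorname{tr}\mathbf D_l)\Big)\le e^{C\lambda^2K^2\delta^2}\qquad\text{for }|\lambda|\le c/\delta.$$

With $\lambda=\pm1/(\delta\sqrt K)$, the centered sum exceeds $u\delta K^{3/2}$ in magnitude with probability at most $2e^{(C-u)K}$. So (9) is $O_P(\delta K^{3/2})$ uniformly over the net.

The diagonal entries in Lemma 1(c) contribute $O_P(\delta^2)$. Hence, uniformly over the net and up to a constant,

$$\mathcal H=-\frac{\kappa}{2}\cdot\frac{T}{\bar T}\cdot\frac{\mathcal Y}K+o_P(\kappa),\qquad\mathcal Y(\mathbf O)=K^{-1/2}\sum_{k<l}\sum_n\Big[\big(\mathbf o_n^{[k]\top}\mathbf\Xi^{[k,l]}\mathbf o_n^{[l]}\big)^2-1\Big].$$

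*3) Gaussian replacement.* The process $\mathcal Y$ is linear in the independent centered tensors $\mathbf\Xi^{[k,l]}\otimes\mathbf\Xi^{[k,l]}-\mathbb E(\mathbf\Xi^{[k,l]}\otimes\mathbf\Xi^{[k,l]})$, with coefficients $O(K^{-1/2})$. Its maximum is within $CK/\beta$ of $\beta^{-1}\log\sum_{\mathbf O}e^{\beta\mathcal Y(\mathbf O)}$. The third derivatives of this function in any one tensor are $O(\beta^2K^{-3/2})$.

Replace the tensors one at a time by Gaussian tensors with the same covariance. By Taylor's formula, the expectation changes by $O(\beta^2\sqrt K)$ in total. With $\beta=K^{1/6}$, the expected maximum changes by $o(K)$.

The resulting Gaussian process has covariance

$$\frac2K\sum_{k<l}\sum_{n,m}\big(\mathbf o_n^{[k]\top}\mathbf o_m'^{[k]}\big)^2\big(\mathbf o_n^{[l]\top}\mathbf o_m'^{[l]}\big)^2 .$$

This is the covariance of $\mathcal X$ with the diagonal blocks of $\mathbf Z$ deleted. Those blocks affect the expected maximum by $O(\sqrt K)$. Finally, $\max\mathcal Y$ has variance $O(K)$ by the Efron–Stein inequality, and $\mathcal Y(\mathbf I)=O_P(\sqrt K)$. Letting $\epsilon\to0$ completes the proof. ∎

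The next lemma lets us apply Lemma 3 when the defect is small but not zero. We measure the distance between tuples through their orthogonal projectors.

**Lemma 4.** Let $\mathfrak U$ be a compact set of tuples, and let $\eta>0$. There are $\epsilon>0$ and finitely many admissible $\mathcal U_i\in\mathfrak U$ with the following property. W.h.p., every $\mathbf O\in\mathbb O^K$ with $\min_{\mathcal U\in\mathfrak U}\bar q_{\mathcal U}(\mathbf O)\le\epsilon$ is within distance $\eta$ of some $\mathcal S_{\mathcal U_i}$. In particular, if $\mathfrak U$ has no admissible member, then w.h.p. there is no such $\mathbf O$.

*Proof:* Consider a single tuple $\mathcal U$. If it is not admissible, then $\min_{\mathbb O}q_{\mathcal U}(\mathbf\Lambda,\cdot)$ has positive mean. So $\bar q_{\mathcal U}$ is bounded away from zero w.h.p.

If it is admissible, let $a(\mathbf\Lambda)\in(0,\infty]$ be the least defect among orthogonal matrices at distance at least $\eta/2$ from $\Sigma_{\mathcal U}(\mathbf\Lambda)$. Suppose that $\bar q_{\mathcal U}(\mathbf O)\le\epsilon$. For any $a_0>0$, the fraction of datasets at such a distance is at most

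$$\Pr(a(\mathbf\Lambda)<a_0)+\epsilon/a_0+o_P(1).$$

Choosing first $a_0$ and then $\epsilon$ small gives $d(\mathbf O,\mathcal S_{\mathcal U})\le\eta$.

The defect is uniformly Lipschitz in $\mathcal U$. Each conclusion therefore holds on a neighborhood of $\mathcal U$, with $\epsilon$ halved. A finite subcover of $\mathfrak U$ finishes the proof. ∎

### D. Near-minimizers of the noise term

The following lemma holds throughout (A3), including when $K$ is proportional to $T$.

**Lemma 5.** Let $\chi$ be a 1-Lipschitz function on $\mathbb O$ that ignores row signs, with Haar mean $\bar\chi$. For each $\epsilon>0$ there is $\eta>0$ such that w.h.p. every element of

$$\mathcal A=\{\mathbf O\in\mathbb O^K:\ \mathcal H(\mathbf O)\le\min\nolimits_{\mathbb O^K}\mathcal H+\eta\kappa\}$$

satisfies $|K^{-1}\sum_k\chi(\mathbf O^{[k]})-\bar\chi|\le3\epsilon$.

*Proof:* We show that $\mathcal A$ has a small covering number, and then use rotational symmetry. The constants below do not depend on $\epsilon$ or $\eta$.

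*1) The Gaussian width of $\mathcal A$ is small.* For orthogonal configurations, define

$$\mathcal P_{\mathbf O}\mathbf\Delta=\sum_n\mathbf P_n^\top\mathbf P_n\mathbf\Delta\mathbf P_n^\top\mathbf P_n,\qquad\mathbf\Omega_{\mathbf O}=(\mathbf I+\mathcal P_{\mathbf O}\mathbf\Delta)^{-1}.$$

The derivative of $\mathcal H_\theta$ at $\theta=0$ is

$$\dot{\mathcal H}(\mathbf O)=\langle(\mathbf\Omega_{\mathbf O}-\mathbf I)\mathbf E,\mathbf E'\rangle/\bar T .$$

Given $\mathbf E$, this is a centered Gaussian process, and w.h.p. its variances are $O(\delta^4)$. By Lemma 1(b), every $\mathbf O\in\mathcal A$ satisfies

$$\min\mathcal H_\theta\le\min\mathcal H+\eta\kappa+\theta\dot{\mathcal H}(\mathbf O)+C\theta^2\kappa .$$

By Lemma 1(d), the two minima differ by $O_P(\delta^2)=o_P(\kappa)$. Taking $\theta=-\sqrt\eta$ gives $\sup_{\mathcal A}\dot{\mathcal H}\le C\sqrt\eta\,\kappa$ w.h.p. Given $\mathbf E$, this supremum concentrates at scale $\delta^2$. Thus w.h.p.

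$$\mathbb E\big[\sup\nolimits_{\mathcal A}\dot{\mathcal H}\mid\mathbf E\big]\le C\sqrt\eta\,\kappa.\tag{10}$$

*2) Distant configurations have large increments.* Put $\rho(\mathbf O,\mathbf O')^2=N-\|\mathbf\Phi\|_F^2$. On block $(k,l)$, the map $\mathcal P_{\mathbf O}$ acts as the orthogonal projection $\Pi^{kl}$ onto the span of the matrices $\mathbf o_n^{[k]}\mathbf o_n^{[l]\top}$. Expanding the squares gives

$$\sum_{k,l}\|\Pi^{kl}-\Pi'^{kl}\|_F^2=2K^2\rho^2 .$$

In particular, $\rho$ is a pseudometric.

Given $\mathbf E^{<l}$, the blocks $\sqrt{\bar T}\mathbf\Delta^{[k,l]}$, $k<l$, are jointly Gaussian. Their covariance is at least $c_0\mathbf I$ when $\mathbf C_{<l}\succeq c_0\mathbf I$. For a centered Gaussian vector $\mathbf x$ with such a covariance, and for $0\preceq\mathbf B\preceq\mathbf I$,

$$\mathbb Ee^{-\mathbf x^\top\mathbf B\mathbf x}\le\det(\mathbf I+2c_0\mathbf B)^{-1/2}\le e^{-c\operatorname{tr}\mathbf B}.$$

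Apply this successively in $l$, with the blocks $(\Pi^{kl}-\Pi'^{kl})^2$ forming $\mathbf B$. We obtain

$$\mathbb E\Big[1_{\mathcal G}\exp\big(-\bar T\|(\mathcal P_{\mathbf O}-\mathcal P_{\mathbf O'})\mathbf\Delta\|_F^2\big)\Big]\le e^{-c(K^2\rho^2-NK)}.$$

Now use Markov's inequality and a union bound over pairs from a product net of mesh $1/K$, which has $e^{O(K\log K)}$ points. It follows that w.h.p.

$$\bar T\|(\mathcal P_{\mathbf O}-\mathcal P_{\mathbf O'})\mathbf\Delta\|_F^2\ge c\epsilon^2K^2\qquad\text{whenever }\rho(\mathbf O,\mathbf O')\ge\epsilon .$$

The bound extends off the net because rounding changes $\sqrt{\bar T}\mathcal P_{\mathbf O}\mathbf\Delta$ by $O(1)$ in Frobenius norm.

On $\mathcal G$ we have $\mathbf E\mathbf E^\top\succeq c_0\bar T\mathbf I$ and $\|\mathbf\Omega_{\mathbf O}^{-1}\|\le C$. For these pairs, therefore,

$$\operatorname{Var}\big(\dot{\mathcal H}(\mathbf O)-\dot{\mathcal H}(\mathbf O')\mid\mathbf E\big)\ge\frac cT\|\mathbf\Omega_{\mathbf O}-\mathbf\Omega_{\mathbf O'}\|_F^2\ge c\epsilon^2\delta^4 .$$

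By (10) and Sudakov's inequality, a maximal subset of $\mathcal A$ that is $\epsilon$-separated in $\rho$ has at most $e^{C\eta K/\epsilon^2}$ elements. We call them centers.

*3) Rotational symmetry.* We may assume that $\epsilon<1/2$. If $\rho<\epsilon$, then $\sum_n(1-\max_m\Phi_{nm})\le\rho^2<\epsilon^2$, and the row maxima of $\mathbf\Phi$ lie in distinct columns. After sign changes and a common row permutation, each element of $\mathcal A$ is thus within $\sqrt2\epsilon$ of a center in the distance $d$.

Take independent Haar matrices $\mathbf\Psi^{[k]}$, independent of $\mathbf E$. Replacing $\mathbf E^{[k]}$ by $\mathbf\Psi^{[k]\top}\mathbf E^{[k]}$ preserves the law of $\mathbf E$. It maps $\mathcal A$ to $\{(\mathbf O^{[k]}\mathbf\Psi^{[k]})_k:\mathbf O\in\mathcal A\}$, so it suffices to prove the claim for this set.

For each center and each row permutation, the rotated matrices are independent and Haar distributed. By Hoeffding's inequality, their average of $\chi$ is within $\epsilon$ of $\bar\chi$ except with probability $2e^{-c\epsilon^2K}$. The union bound succeeds when $\eta$ is a small multiple of $\epsilon^4$. ∎

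## VI. Proof of the Threshold

Let $\hat{\mathbf O}$ be the configuration of polar factors of $\hat{\mathbf G}$. By Lemma 2, uniformly over $\mathbf O\in\mathbb O^K$,

$$\mathcal V(\hat{\mathbf G})+\mathcal H(\hat{\mathbf O})+\tfrac12p(\hat{\mathbf G})\le\mathcal V(\mathbf O)+\mathcal H(\mathbf O)+O_P(\delta).\tag{11}$$

Taking $\mathbf O=\hat{\mathbf O}$ and using (8) gives, w.h.p.,

$$d(\hat{\mathbf G},\hat{\mathbf O})^2\le C\log K/K.\tag{12}$$

If $\tau=\infty$, then $\mathcal V=o(\kappa)$, and (11) gives $\mathcal H(\hat{\mathbf O})\le\min\mathcal H+o_P(\kappa)$. Lemma 5 and (12) give convergence to the Haar distribution. All $\bar g_{nm}$ then have the same positive limit, so $\mathrm{jISI}\to1$.

From now on $\tau<\infty$. Thus $\kappa=O(\log K)$ and $\delta\to0$.

### A. Factor dimension of the minimizer

Fix a small $\eta>0$. Apply Lemma 4 to each of the sets $\{\mathcal U:D(\mathcal U)\le D\}$, $0\le D\le NR$, and let $\epsilon$ be the smallest value obtained.

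Pool the eigenvalues of $\mathbf Q_1(\hat{\mathbf G}),\dots,\mathbf Q_N(\hat{\mathbf G})$ as $\lambda_1\ge\dots\ge\lambda_{NR}$. Let $\hat D$ be the number that exceed $\epsilon'=\epsilon/(2NR)$. Their eigenvectors span a tuple $\hat{\mathcal U}$ with $D(\hat{\mathcal U})=\hat D$ and

$$\bar q_{\hat{\mathcal U}}(\hat{\mathbf G})=\sum_{i>\hat D}\lambda_i\le\epsilon/2.$$

By (12), $\bar q_{\hat{\mathcal U}}(\hat{\mathbf O})\le\epsilon$ w.h.p. In particular, $\hat D\ge R$ by Lemma 4.

Put $\hat v=2\mathcal V(\hat{\mathbf G})/\log K$ and $\hat w=2(\mathcal H(\mathbf I)-\mathcal H(\hat{\mathbf O}))/\log K$. Then w.h.p.

$$\hat v\ge\hat D-\eta,\qquad\hat w\le\tau\mathcal E_{\hat D}+C\eta,\qquad\hat v-\hat w\le\min_D(D-\tau\mathcal E_D)+C\eta .$$

The first bound follows from $2\mathcal V(\hat{\mathbf G})\ge\hat D\log(\epsilon'K)$. The second follows from Lemmas 4, 3 and 1(a). For the third, choose an admissible $\mathcal U$ with $D(\mathcal U)\le D$ and $\mathcal E(\mathcal U)\ge\mathcal E_D-\eta$. On $\mathcal S_{\mathcal U}$ we have $2\mathcal V\le D\log K+C$. Insert the minimizer of $\mathcal H$ over $\mathcal S_{\mathcal U}$ into (11), and use Lemma 3.

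There are finitely many values of $D$. So for all sufficiently small $\eta$, w.h.p.,

$$\hat D\in\arg\min_D(D-\tau\mathcal E_D),\qquad\hat v=\hat D+O(\eta),\qquad\hat w=\tau\mathcal E_{\hat D}+O(\eta).\tag{13}$$

### B. Above the threshold

If $\tau>\tau_c$, the minimum in (13) is less than $R$, so $\mathcal E_{\hat D}>0$. Hence $\mathcal H(\hat{\mathbf O})\le\mathcal H(\mathbf I)-c\kappa$. The noise term equals $\mathcal H(\mathbf I)$ at every separating configuration. By Lemma 1(a) and (12), $\hat{\mathbf G}$ stays a fixed distance from all of them. This proves part 2.

If $\tau>\tau_*$, then (6) and (13) force $\mathcal E_{\hat D}=\mathcal E_{NR}$. Lemma 3 gives $\mathcal H(\hat{\mathbf O})\le\min\mathcal H+C\eta\kappa$. Since $\eta$ is arbitrary, Lemma 5 and (12) prove part 3 as before.

### C. Below the threshold

If $\tau<\tau_c$, then $\hat D=R$, and $\hat v\le R+\frac14$ for small $\eta$. Since

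$$2\mathcal V(\hat{\mathbf G})\ge R\log(\epsilon'K)+\log(1+K\lambda_{R+1}),$$

we get $\lambda_{R+1}=O(K^{-3/4})$. The square root of $\bar q$ is Lipschitz in $d$. So by (12), w.h.p. $\hat{\mathbf O}$ belongs to

$$\mathcal C=\{\mathbf O\in\mathbb O^K:\ \bar q_{\mathcal U}(\mathbf O)\le K^{-1/2}\text{ for some }\mathcal U\text{ with }D(\mathcal U)=R\}.$$

This set contains $\mathbf I$ and depends only on the loadings. Three steps remain.

*1) The noise term is nearly constant on $\mathcal C$.* Take $\mathbf O\in\mathcal C$ with its tuple $\mathcal U$. Let $\mathbf U\in\mathbb R^{R\times R}$ have orthonormal bases of the $U_n$ as columns. Then

$$\mathbf M+o_P(1)=\frac1K\sum_k\mathbf\Lambda_k^\top\mathbf\Lambda_k=\sum_n\mathbf Q_n(\mathbf O)\preceq C\,\mathbf U\mathbf U^\top+2K^{-1/2}\mathbf I .$$

Thus w.h.p. $\|\mathbf U^{-1}\|\le C$ throughout $\mathcal C$, and the projections $\mathbf\Theta_n$ exist and are bounded. By (3), they determine $\mathbf O$ to within $CK^{-1/4}$ in $d$, up to row signs.

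A grid of mesh $K^{-1/4}$ for the $\mathbf\Theta_n$ therefore covers $\mathcal C$, modulo signs, by $K^C$ balls of radius $CK^{-1/4}$. Their centers do not depend on $(\mathbf E,\mathbf E')$. Parts (d) and (a) of Lemma 1 give

$$\sup_{\mathcal C}|\mathcal H-\mathcal H(\mathbf I)|=O_P\big(\delta^2\sqrt{\log K}+\kappa K^{-1/4}\big)=o_P(1).$$

*2) The subspaces of $\hat{\mathcal U}$ are nearly orthogonal.* Taking $\mathbf O=\mathbf I$ in (11) now gives $\mathcal V(\hat{\mathbf G})\le\mathcal V(\mathbf I)+o_P(1)$. Since $2\mathcal V(\mathbf I)=R\log K+\log\det\mathbf M+o_P(1)$, it follows that

$$\lambda_1\cdots\lambda_R\le\det\mathbf M+o_P(1).$$

Let $\mathbf U$ hold the unit eigenvectors that define $\hat{\mathcal U}$. Then

$$\mathbf U\operatorname{diag}(\lambda_1,\dots,\lambda_R)\mathbf U^\top=\sum_n\mathbf Q_n(\hat{\mathbf G})+o_P(1)=\mathbf M+o_P(1).$$

Comparing determinants gives $|\det\mathbf U|\ge1-o_P(1)$. By (8), $\mathbf U$ is within $o_P(1)$ of an orthogonal matrix. Hence $\hat{\mathbf O}$ has defect $o_P(1)$ with respect to a tuple $\tilde{\mathcal U}$ of mutually orthogonal subspaces.

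*3) Identifiability.* Suppose that a tuple $\mathcal U$ of mutually orthogonal subspaces is admissible, and take $\mathbf O\in\mathcal S_{\mathcal U}$. The $n$th estimated SCV depends on the factors only through their projection on $U_n$. The rotated private components are independent across $n$. The estimated SCVs are therefore independent, and (A2) makes $\mathbf O$ separating w.h.p. As the loadings span their blocks w.h.p., $\mathcal U$ must be a coordinate tuple.

For any $a>0$, the orthogonal tuples at distance at least $a$ from all coordinate tuples thus form a compact set with no admissible member. By Lemma 4, w.h.p. $\tilde{\mathcal U}$ is not in this set. So $\hat{\mathbf O}$ has defect $o_P(1)$ with respect to a coordinate tuple. For its permutation $\pi$, this reads

$$\frac1K\sum_k\sum_n\sum_{m\ne\pi(n)}\big(\hat o^{[k]}_{nm}\big)^2\|\boldsymbol\ell_m^{[k]}\|^2=o_P(1).$$

Together with (A1) and (12), this proves part 1 and completes the proof of Theorem 1. ∎

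## VII. Results for the Constants and for Subsets

### A. Value of the threshold

**Theorem 2 (bounds on the threshold).** Assume (A1), with $r_n=r$ for all $n$. Suppose that each $\boldsymbol\ell_n$ has probability zero of lying in any given proper subspace, which is automatic for $r=1$. Then, for every $N$,

$$r/\sqrt2\le\tau_c\le r/P_*\approx1.31\,r .$$

For $N=2$, we have $\tau_*=\tau_c\ge2r/\sqrt\pi\approx1.13\,r$, and $\tau_c/r$ is a universal constant.

In words: *stronger correlation between the datasets does not move the threshold out of this range, and with two sources the transition is all or nothing.*

*Proof:* The upper bound follows from (5).

For the lower bound, let $\mathcal U$ be admissible. The increments of $\mathcal X$ have variance

$$2K(N-\|\mathbf\Phi\|_F^2)\le4K\sum_n(1-\Phi_{nn}).$$

The right side is the increment variance of $\sqrt2\sum_{k,n}\mathbf o_n^{[k]\top}\mathbf Z_n^{[k]}\mathbf o_n^{[k]}$, where the $\mathbf Z_n^{[k]}$ are independent $N\times N$ standard Gaussian matrices. By Sudakov–Fernique,

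$$\mathcal E(\mathcal U)\le\sqrt2\;\mathbb E\max_{\mathbf O\in\Sigma_{\mathcal U}(\mathbf\Lambda)}\sum_n\mathbf o_n^\top\mathbf Z_n\mathbf o_n.\tag{14}$$

The row $\mathbf o_n$ lies in $\{\mathbf g:\mathbf\Lambda^\top\mathbf g\in U_n\}$, a space of some dimension $d_n\ge1$. Restrict the symmetric part of $\mathbf Z_n$ to this space. Its trace has mean zero. Its traceless part has expected squared Frobenius norm $(d_n-1)(d_n+2)/2$, and top eigenvalue at most $\sqrt{(d_n-1)/d_n}$ times its Frobenius norm. So the $n$th term contributes at most $d_n-1$ in expectation, given $\mathbf\Lambda$.

We claim that $rd_n\le\dim U_n$ almost surely. The space above projects onto $\mathbb R^I$ for some set $I$ of $d_n$ coordinates. Suppose that a given $I$ occurs with positive probability. For each $m\in I$, the projection of $U_n$ on the blocks indexed by $I$ then contains every $\boldsymbol\ell_m$ arising on this event, placed in block $m$. These vectors span their blocks, so $\dim U_n\ge r|I|$.

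Consequently $\mathcal E(\mathcal U)\le\sqrt2\,(D(\mathcal U)-R)/r$, and $\tau_c\ge r/\sqrt2$.

Now let $N=2$. If $D(\mathcal U)<4r$, then some $d_n$ equals 1 almost surely. This fixes both rows up to sign, so $\mathcal E_D=0$ for all $D<4r$. Hence $\tau_c=\tau_*=2r/\mathcal E_{4r}$. The unconstrained energy $\mathcal E_{4r}$ depends neither on $r$ nor on the loadings.

For a rotation by $\alpha$, the sum in (14) is a centered term independent of $\alpha$ plus $\xi_1\cos2\alpha+\xi_2\sin2\alpha$, with independent standard Gaussians $\xi_1,\xi_2$. Its expected maximum is $\sqrt{\pi/2}$, so $\mathcal E_{4r}\le\sqrt\pi$. ∎

### B. Consistency of regIVA-G

**Theorem 3 (a subset avoids the failure).** Assume (A1) and (A2). Choose $K_b$ datasets independently of the data, where $K_b\to\infty$ and $K_b^{3/2}/(T\log K_b)\to\tau<\tau_c$. Then, for any $K\ge K_b$, the jISI of regIVA-G-A over all $K$ datasets tends to 0 in probability.

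*Proof:* By Theorem 1, the subset estimate is within $o_P(1)$ of a separating configuration. Relabel the estimated SCVs so that its permutation is the identity.

Fix a remaining dataset $i$. The method is equivariant under orthogonal changes of the whitened data. We may therefore take those data to be $\mathbf s^{[i]}$ multiplied by the inverse square root of its sample covariance. That covariance is within $o_P(1)$ of a diagonal matrix.

The sample covariance blocks $(i,k)$ and $(k,k)$ of the sources have squared errors $O_P(1/T)$ on average over the subset. Also $\|\hat{\mathbf c}_m^{[k]}\|\le1$. With $\mathbf e_m$ the $m$th coordinate vector, it follows that

$$K_b^{-1}\hat{\mathbf R}_m=b_m\mathbf e_m\mathbf e_m^\top+o_P(1),\qquad b_m=\frac1{K_b}\sum_k\frac{(\boldsymbol\ell_m^{[i]\top}\boldsymbol\ell_m^{[k]})^2}{(1+\|\boldsymbol\ell_m^{[i]}\|^2)(1+\|\boldsymbol\ell_m^{[k]}\|^2)} .$$

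By (A1), $b_m\ge c$ w.h.p. The top eigenvector of $\hat{\mathbf R}_n-\sum_{m\ne n}\hat{\mathbf R}_m$ is therefore $\pm\mathbf e_n+o_P(1)$, and so is $\mathbf g_n^{[i]}$.

These errors are bounded and identically distributed over the remaining datasets. Their average thus tends to zero in mean, however large $K$ is. ∎

For example, take $K=T^{3/4}$. IVA-G on all datasets has jISI tending to 1. On the same data, regIVA-G-A with $K_b=\sqrt T$ has jISI tending to 0.

## VIII. Conclusion

For SCVs that are diagonal plus low rank, the IVA-G cost can accommodate only about $(T\log T)^{2/3}$ datasets. The constant is set by a competition between factor dimension and a ground-state energy. Beyond that point, the decomposition of all datasets is the wrong target for a subset method to approximate. Working on a subset then restores consistency, and the same threshold limits how large a subset IVA-G can decompose consistently.

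The results have limits. They concern the global minimizer with $N$ fixed, and they are asymptotic. The default simulation size in [1], $K=30$ and $T=50000$, is far below the threshold, so Theorem 1 does not explain the errors observed at that size. Theorem 3 covers subsets chosen independently of the data. Data-dependent coresets, growing $N$, and the local minima reached by practical algorithms remain to be studied.
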